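# Instrumental Variable Regression under Transport Attacks: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport has been proposed as a way to protect instrumental variable (IV) regression against poisoned data, but it has not been known how much protection is possible for a nonparametric causal function. We determine the minimax rate, up to constants, when an adversary sees the sample and moves treatments, outcomes and instruments within three quadratic transport budgets. The three variables are not equally vulnerable. Attacks on the instruments raise the degree of ill-posedness. Above an explicit threshold on the complexity of the instruments, attacks also amplify sampling noise, and the risk can exceed the sum of the clean risk and the infinite-sample bias by a power of the sample size. A single polynomial-time estimator, built on the Gaussian kernel of the Sinkhorn Method of Moments, attains the rate for all budgets at once. It is also rate-optimal on clean data and against attacks at test time.

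## 1 Introduction

IV regression recovers the effect of a treatment $T$ on an outcome $Y$ from the variation induced by an instrument $Z$. For flexible models this is an ill-posed inverse problem (Hall and Horowitz, 2005; Chen and Reiss, 2011), so small changes to the data can have large consequences.

Kremer and Schölkopf (2024) argued that robustness to such changes requires an estimator that uses the geometry of the data space. Their Sinkhorn Method of Moments (SMM) replaces the reweighting of empirical likelihood by entropic optimal transport. In their experiments it matches its competitors on clean data, and improves on most of them under corrupted training data and adversarial test inputs. Their consistency theory concerns a finite-dimensional parameter and clean data. The questions that motivate their method therefore remain open. How robust can a flexible IV estimator be? Which variables need protection? Must accuracy on clean data be given up?

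We answer these questions for nonparametric IV regression with polynomial ill-posedness. Attacks are measured in the quadratic cost that underlies SMM.

**Our contributions**

- We find the minimax rate under poisoning of treatments, outcomes and instruments, together with test-time perturbations. The upper and lower bounds match without logarithmic factors, for every sample size and all budgets.
- We give one estimator that attains this rate without knowing the budgets or the roughness of the instruments. It adds Gaussian noise to all three variables, inverts the heat flow in the treatment, and uses the coarsest instruments that pass a relevance test.
- We characterize when the risk is the sum of the clean risk and the infinite-sample bias. Outside this range, a population-level analysis underestimates the damage by a power of $n$.
- We construct optimal attacks. They move a single variable so that a sample from one valid IV model looks like a sample from another.

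Section 2 defines the attacks. Section 3 presents the estimator and the main theorem, and Section 4 draws consequences. Related work follows in Section 5. All proofs are in Appendix A.

## 2 Conditional Moment Restrictions under Attack

Let $\xi=(T,Y,Z)\sim P_0$ take values in $\mathbb T^d\times\mathbb R\times\mathbb T^q$, where $\mathbb T=\mathbb R/\mathbb Z$. The causal function $f_0$ satisfies the conditional moment restriction
$$E[Y-f_0(T)\mid Z]=0.\tag{1}$$
The first stage is the unknown operator $Kg(z)=E[g(T)\mid Z=z]$. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and
$$\|g\|_\varrho^2=\sum_{m\in\mathbb Z^d}(1+|m|^2)^\varrho|\hat g_m|^2$$
for the Sobolev norms. Let $V_k$ be the space of real trigonometric polynomials with frequencies satisfying $1+|m|^2\le k^2$.

Let $\xi_1,\dots,\xi_n$ be i.i.d. from $P_0$, and let $\delta=(\delta_t,\delta_y,\delta_z)$. A *$\delta$-attack* replaces the sample by points $\tilde\xi_i$ such that, almost surely,
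$$\frac1n\sum_i|\tilde T_i-T_i|^2\le\delta_t^2,\qquad \frac1n\sum_i|\tilde Y_i-Y_i|^2\le\delta_y^2,\qquad \frac1n\sum_i|\tilde Z_i-Z_i|^2\le\delta_z^2 .$$
Distances on the tori are geodesic. The attack may be randomized, and may depend on $P_0$, the whole sample and the choice of estimator. It is independent of the estimator's internal randomness. The estimator sees only the $\tilde\xi_i$.

At test time, the input may be moved by up to $\rho\in[0,1]$. For a continuous estimate $f$, the loss is
$$L_\rho(f,f_0)=\Big(\int\sup_{|t'-t|\le\rho}|f(t')-f_0(t)|^2\,dt\Big)^{1/2}.$$
For $\rho=0$ this is the $L^2$ error. The minimax risk over a class $\mathcal P$ is
$$\mathfrak R_n(\delta,\rho)=\inf_{\hat f}\ \sup_{P_0\in\mathcal P}\ \sup_{\delta\text{-attacks}}E\,L_\rho(\hat f,f_0).$$

## 3 Smoothed Method of Moments

**From transport to concentration.** The dual form of SMM integrates against a Gaussian kernel centered at each data point. That kernel turns a transport budget into a confidence level, by a change of measure familiar from randomized smoothing (Li et al., 2019).

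**Proposition 3.1 (Transfer).** *Let $\zeta\sim N(0,\Sigma)$ be independent of $(X,\tilde X,W)$, and suppose $|\Sigma^{-1/2}(\tilde X-X)|^2\le\mathcal E$ almost surely. Then, for every measurable set $F$,*
$$P\big((\tilde X+\zeta,W)\in F\big)\le e^{\mathcal E/2}\,P\big((X+\zeta,W)\in F\big)^{1/2}.$$

A guarantee that fails with exponentially small probability on smoothed clean data therefore survives every attack within budget. It remains to smooth without destroying restriction (1).

**Smoothed moments.** Fix a treatment resolution $k$ and an integer instrument resolution $M$. Independently for each $i$, draw
$$\xi_i'=\tilde\xi_i+\zeta_i,\qquad \zeta_i\sim N\big(0,\operatorname{diag}(k^{-2}I_d,\ 1,\ M^{-2}I_q)\big),\tag{2}$$
with torus coordinates reduced modulo one. Noise in $Y$ and $Z$ preserves (1). To undo the noise in $T$, set
$$g^\sharp=e^{-\Delta/(2k^2)}g,\qquad g\in V_k.$$
This multiplies each Fourier coefficient by at most $e^{2\pi^2}$, and it gives $E\,g^\sharp(t+\zeta^t)=g(t)$. The Laplacian has the opposite sign to the one in the SMM objective, as in corrected scores for measurement error (Stefanski, 1989).

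Draw independent $N_1,N_2\sim\operatorname{Poisson}(n/4)$. Fold 1 consists of the first $N_1$ points and fold 2 of the next $N_2$. Partition $\mathbb T^q$ into $G=M^q$ cubic cells, and put $\kappa=n/G$ and $\lambda=\max(1,\kappa)$. If fold $l$ has $N_c^l$ smoothed instruments in cell $c$, define
$$m_c^l(u)=\frac{\lambda}{\kappa\max(\lambda,N_c^l)}\sum_{i\in\text{fold }l,\ Z_i'\in c}u(\xi_i').$$
With $\langle x,x'\rangle=G^{-1}\sum_cx_cx_c'$, let
$$B_{k,M}(u,u')=\tfrac12\langle m^1(u),m^2(u')\rangle+\tfrac12\langle m^2(u),m^1(u')\rangle .$$

**Definition 3.2 (Estimator at resolution $k$).** Call $M$ *relevant* if
$$B_{k,M}(g^\sharp,g^\sharp)\ge c_*\|g\|_{-a}^2\quad\text{for all }g\in V_k,\tag{3}$$
where $a$ is the degree of ill-posedness specified below. For the smallest relevant $M\in\{1,2,4,\dots\}$ with $M^q\le n^2$, set
$$\hat f_k=\operatorname*{arg\,min}_{f\in V_k}B_{k,M}(y-f^\sharp,\,y-f^\sharp).$$
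If there is no such $M$, or if $N_1+N_2>n$, set $\hat f_k=0$.

The best $k$ depends on the unknown attack. Algorithm 1 avoids choosing it by limiting the contribution of each resolution.

> **Algorithm 1: Smoothed method of moments**
>
> **Input:** observed sample; smoothness $s$; ill-posedness $a$; constants $c_*,C_*$; a power of two $k_0\ge2$.
>
> 1. Compute $\hat f_k$ for $k=k_0,2k_0,4k_0,\dots$ up to $\max(k_0,n^{1/d})$. Put $\hat f_{k_0/2}=0$.
> 2. Let $g_k$ be the projection of $\hat f_k-\hat f_{k/2}$ onto the ball $\{\|g\|\le C_*k^{-s}\}$.
>
> **Output:** $\hat f=\sum_kg_k$.

Only occupied cells enter the computation. The algorithm solves $O(\log^2n)$ eigenvalue problems and linear systems, each of dimension $O(n)$.

### 3.1 Minimax Rate

Fix $s>1+d/2$, $a>d/2$, $d/q\le b\le\bar b$ and $\Lambda\ge1$. Let $\mathcal P$ be the class of laws that satisfy the following four assumptions.

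**Assumption 3.3 (Data regularity).** The density of $Z$ lies in $[1/\Lambda,\Lambda]$, the conditional density of $T$ given $Z$ is at most $\Lambda$, and $E[e^{Y^2/\Lambda^2}\mid Z]\le2$.

These conditions concern only the clean law. The attacked sample need not have any of these properties.

**Assumption 3.4 (Smoothness).** Restriction (1) holds with $\|f_0\|_s\le1$.

Since $s>1+d/2$, the function $f_0$ is Lipschitz.

**Assumption 3.5 (Ill-posedness).** For all $g\in L^2$, we have $\Lambda^{-1}\|g\|_{-a}\le\|Kg\|\le\Lambda\|g\|_{-a}$.

This is the usual link condition (Chen and Reiss, 2011), and it identifies $f_0$. The requirement $a>d/2$ is no further restriction, because Assumption 3.3 makes $K$ Hilbert–Schmidt.

**Assumption 3.6 (Instrument geometry).** For every trigonometric polynomial $g$, we have $\|\nabla Kg\|\le\Lambda\|g\|_{b-a}$.

Features of the treatment at frequency $k$ are thus visible in the instrument at frequency at most about $k^b$. Resolving them takes about $k^{bq}$ cells, and counting dimensions shows that $b\ge d/q$ is necessary. Convolution operators satisfying Assumption 3.5 have $b=1$. If $K$ maps $L^2$ boundedly into the Sobolev space of order $\varrho\ge1$, interpolation gives $b=a/\varrho$.

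Put $\beta=s+2a+bq/2$. Let $r_n(\delta)$ be the minimum of $1$ and
$$
\begin{aligned}
&n^{-\frac{s}{2s+2a+d}}+n^{-\frac{s}{\beta+d/2}}&&\text{(clean terms)}\\
+\ &(\delta_t+\delta_y)^{\frac{s}{s+a}}+\delta_z^{\frac{s}{s+a+b}}&&\text{(population terms)}\\
+\ &\Big(\frac{\delta_y}{\sqrt n}\Big)^{\frac s\beta}+\Big(\frac{\delta_t}{\sqrt n}\Big)^{\frac s{\beta+1}}+\Big(\frac{\delta_z}{\sqrt n}\Big)^{\frac s{\beta+b}}&&\text{(interaction terms).}
\end{aligned}\tag{4}
$$
Throughout, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $(d,q,s,a,\bar b,\Lambda)$.

**Theorem 3.7 (Minimax rate).** *There is $\Lambda_0=\Lambda_0(d,q,s,a,\bar b)$ such that, for $\Lambda\ge\Lambda_0$ and all $n\ge1$, $\delta\in[0,\infty)^3$ and $\rho\in[0,1]$,*
$$\mathfrak R_n(\delta,\rho)\asymp r_n(\delta)+\rho .$$
*Algorithm 1 attains the upper bound with one choice of $(c_*,C_*,k_0)$ for all $n$, $\delta$, $\rho$ and $b\in[d/q,\bar b]$. Its loss is at most $C(r_n(\delta)+\rho)$ with probability at least $1-C\exp(-r_n(\delta)^{-d/s}/C)$.*

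Averaging $\hat f$ over its internal randomness gives a deterministic estimator with the same risk bound, by Jensen's inequality. The minimax rate therefore does not depend on hiding anything from the adversary.

## 4 Consequences

**The cost of robustness.** Algorithm 1 does not use $\delta$ or $\rho$. Rate-optimal protection against attacks of every size thus costs only a constant factor on clean data. This establishes, for a modified estimator, the combination of properties that Kremer and Schölkopf (2024) sought.

**Which variables need protection.** With infinitely many observations, attacks on treatments and outcomes have the same rate. Attacks on instruments are worse: they raise the degree of ill-posedness from $a$ to $a+b$. The kernel version of SMM holds the instruments fixed, so it leaves out the variable with the largest population term.

**Attacks amplify noise.** The following heuristic explains the interaction terms. Consider one coefficient of $f_0$, of size $\theta=k^{-s}$ at frequency $k$. Its first stage has strength $\alpha=k^{-a}$, so the inner product of the first stage and the reduced form is $\theta\alpha^2$. Both are estimated with noise of norm $\nu=(k^{bq}/n)^{1/2}$.

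An adversary who sees the sample can align a perturbation with this noise as well as with the signal. This changes the inner product by about
$$\alpha(\delta_y+\delta_t+k^b\delta_z)+\nu(\delta_y+k\delta_t+k^b\delta_z).$$
The factor $k$ appears because moving $T$ changes the residual by $\delta_t$, but changes a frequency-$k$ feature by $k\delta_t$. Equating each summand with $\theta\alpha^2$ gives the attack terms in (4).

Write $\mathfrak R_n(\delta)=\mathfrak R_n(\delta,0)$ and $\mathfrak R_\infty(\delta)=\limsup_n\mathfrak R_n(\delta)$.

**Corollary 4.1 (Threshold for additivity).** *In the setting of Theorem 3.7, consider attacks on a single variable. The relation*
$$\mathfrak R_n(\delta)\asymp\mathfrak R_n(0)+\mathfrak R_\infty(\delta)$$
*holds uniformly in $n$ and $\delta$ if and only if*

- *$bq\le2s+d$, for attacks on outcomes or on instruments;*
- *$bq\le2s+d-2$, for attacks on treatments.*

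*Otherwise the ratio of the two sides grows as a power of $n$ along a sequence of budgets.*

Table 1 gives an example. With nine instruments, the three attacks have three different rates. Even a treatment perturbation much smaller than $n^{-1/2}$ can then slow down every estimator.

| Instruments | Clean risk | Attacked variable | $\mathfrak R_\infty(\delta)$ | $\mathfrak R_n(\delta)$ | Largest budget that preserves the clean rate |
|---|---|---|---|---|---|
| $q=1$ | $n^{-2/7}$ | $Y$ or $T$ | $n^{-2/9}$ | $n^{-2/9}$ | $n^{-3/7}$ |
| $q=1$ | $n^{-2/7}$ | $Z$ | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-4/7}$ |
| $q=9$ | $n^{-2/9}$ | $Y$ | $n^{-2/9}$ | $n^{-10/51}$ | $n^{-4/9}$ |
| $q=9$ | $n^{-2/9}$ | $T$ | $n^{-2/9}$ | $n^{-10/57}$ | $n^{-5/9}$ |
| $q=9$ | $n^{-2/9}$ | $Z$ | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-5/9}$ |

*Table 1: Rates for $d=a=b=1$ and $s=2$. The fourth and fifth columns use the budget $n^{-1/3}$.*

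## 5 Related Work

Minimax rates for IV regression on clean data go back to Hall and Horowitz (2005) and Chen and Reiss (2011); Meunier et al. (2024) treat kernel methods. The first clean term in (4) is the classical rate. The second is a nonparametric form of the many-instrument variance (Bekker, 1994; Mikusheva and Sun, 2022). Our contribution concerns the attack terms and their simultaneous attainment.

Transport-based moment and IV estimators have been proposed by Kremer and Schölkopf (2024), Qu and Kwon (2024) and Schennach and Starck (2025). García Trillos et al. (2025) and Jaffe et al. (2026) study optimal sensitivity to infinitesimal perturbations. To our knowledge, none of these works gives a minimax rate for nonparametric IV regression under attack.

The closest minimax theory is that of Chao and Dobriban (2023). Our attacks are their joint contaminations, with budgets that hold almost surely. They treat location and linear regression, and, under independent contamination, pointwise density estimation. In each case the rate is a clean term plus a contamination term. Corollary 4.1 shows where this pattern ends for IV regression. Other results on Wasserstein contamination include Zhu et al. (2022), Liu and Loh (2023) and Nietert and Kuhn (2026). Canonne et al. (2023) showed that access to the sample strengthens a replacement adversary in mean testing. Peng and Yang (2024) obtained test-time rates for ordinary regression, and our term $\rho$ is the analogue of their perturbation term.

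Several of our tools are borrowed. Smoothing as a defense is due to Lecuyer et al. (2019), Li et al. (2019) and Cohen et al. (2019), and Rosenfeld et al. (2020) applied it to poisoning. Mahloujifar et al. (2019) connected poisoning with concentration of measure. Splitting the sample to remove many-instrument bias follows Angrist and Krueger (1995), and the clipping step is related to Lepski's method. The random first stage in the lower bound follows Ingster's approach to testing (Ingster and Suslina, 2003).

## 6 Conclusion

We have determined how accurately a nonparametric causal function can be learned from a sample poisoned in the quadratic transport cost. The Gaussian kernel that arises in SMM from entropic regularization yields a rate-optimal defense when it is applied to every variable at the right scale.

The theorem concerns Algorithm 1 and makes no optimality claim for SMM itself. It assumes periodic domains, polynomial ill-posedness and known class parameters other than $b$. We have not optimized the constants or tested the method empirically. Sharp rates for other costs, including replacement of a fraction of the sample, are not addressed here.

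## References

- Angrist, J. and Krueger, A. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econ. Statist.*
- Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*.
- Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*
- Canonne, C., Hopkins, S., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing. *FOCS*.
- Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
- Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*.
- Cohen, J., Rosenfeld, E. and Kolter, Z. (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
- García Trillos, N., Jaffe, A. Q. and Sen, B. (2025). Wasserstein-Cramér-Rao theory of unbiased estimation. arXiv:2511.07414.
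- Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge.
- Hall, P. and Horowitz, J. (2005). Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.*
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
- Jaffe, A. Q., Yang, C., García Trillos, N. and Sen, B. (2026). Optimal tradeoffs between variance and sensitivity, via Hellinger-Kantorovich geometry. arXiv:2610.35858.
- Kremer, H. and Schölkopf, B. (2024). Geometry-aware instrumental variable regression. arXiv:2405.11633.
- Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D. and Jana, S. (2019). Certified robustness to adversarial examples with differential privacy. *IEEE S&P*.
- Li, B., Chen, C., Wang, W. and Carin, L. (2019). Certified adversarial robustness with additive noise. *NeurIPS*.
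- Liu, Z. and Loh, P.-L. (2023). Robust W-GAN-based estimation under Wasserstein contamination. *Inf. Inference*.
- Mahloujifar, S., Diochnos, D. and Mahmoody, M. (2019). The curse of concentration in robust learning. *AAAI*.
- Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.
- Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.*
- Nietert, S. and Kuhn, D. (2026). Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109.
- Peng, J. and Yang, Y. (2024). Minimax rates of convergence for nonparametric regression under adversarial attacks. arXiv:2410.09402.
- Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*.
- Qu, Z. and Kwon, Y. (2024). Distributionally robust instrumental variables estimation. arXiv:2410.15634.
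- Rosenfeld, E., Winston, E., Ravikumar, P. and Kolter, Z. (2020). Certified robustness to label-flipping attacks via randomized smoothing. *ICML*.
- Schennach, S. and Starck, V. (2025). Optimally-transported generalized method of moments. arXiv:2511.05712.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.

## A Proofs

### A.1 Previous Results

**Lemma A.1 (Benamou and Brenier, 2000; cf. Peyre, 2018).** *Let $\upsilon$ be the uniform law on a cube of side $\ell$, in any dimension. Let $D_0,D_1\ge\omega_0>0$ be bounded functions with equal integrals. Then $D_0\upsilon$ and $D_1\upsilon$ have a coupling with quadratic cost at most*
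$$\frac{\ell^2}{\pi^2\omega_0}\int(D_0-D_1)^2d\upsilon.$$

*Proof.* Solve $-\Delta\phi=D_1-D_0$ with Neumann boundary conditions. The path $D_\tau=(1-\tau)D_0+\tau D_1$ satisfies the continuity equation with velocity $\nabla\phi/D_\tau$. The Benamou–Brenier formula bounds the cost by $\omega_0^{-1}\int|\nabla\phi|^2d\upsilon$. The Neumann spectral gap of the cube is $\pi^2/\ell^2$, which gives the claim. ∎

**Lemma A.2 (Talagrand, 1996).** *If $\upsilon$ is uniform on $[-1,1]$, then $W_2^2(\mu,\upsilon)\le C\,\mathrm{KL}(\mu\|\upsilon)$ for every law $\mu$.*

This is the Gaussian transport inequality, carried over by the Lipschitz map $2\Phi-1$, where $\Phi$ is the normal distribution function.

**Lemma A.3 (Vershynin, 2018, Theorem 4.6.1).** *An $N\times J$ matrix with i.i.d. uniform entries on $[-1,1]$ and $N\ge CJ$ has all its singular values in $[\sqrt N/4,\sqrt N]$ with probability at least $0.99$.*

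**Proof of Proposition 3.1.** Given $(X,\tilde X,W)$, the likelihood ratio of the two Gaussian laws has second moment at most $e^{\mathcal E}$. Apply Cauchy–Schwarz conditionally, then take expectations and use the concavity of the square root. On a torus, lift each displacement to a shortest representative. ∎

### A.2 Proof of Theorem 3.7 (Upper Bound)

#### A.2.1 Smoothed Clean Data

Fix $(k,M)$ and suppose there is no attack. Extend the sample to an infinite i.i.d. sequence, so that both folds are always defined. The folds are then independent Poisson processes, and different cells are independent. Each count $N_c$ is Poisson with mean $\kappa_c\asymp\kappa$.

Write
$$\bar m(u)=E\,m^l(u),\qquad e^l(u)=m^l(u)-\bar m(u),\qquad \|x\|_G^2=\langle x,x\rangle,\qquad \nu=\kappa^{-1/2}.$$
We omit the fold index when it is irrelevant. Note that $\lambda/\kappa=\max(1,\nu^2)$.

**Lemma A.4 (Means).** *For $f,g\in V_k$ and every $M$,*
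$$\|\bar m(g^\sharp)\|_G\lesssim\|g\|_{-a},\qquad\|\bar m(y-f^\sharp)\|_G\lesssim\|f_0-f\|_{-a}.$$
*There are constants $C_0\ge1$ and $c_*>0$ such that $\|\bar m(g^\sharp)\|_G^2\ge2c_*\|g\|_{-a}^2$ whenever $M\ge C_0k^b$.*

*Proof.* We have
$$\bar m_c(u)=\kappa^{-1}E[\min(N_c,\lambda)]\;E[u(\xi')\mid Z'\in c].$$
The first factor is of order one. Indeed, since $\lambda\ge1$ and $\kappa_c\lesssim\lambda$,
$$\kappa_c\ge E\min(N_c,\lambda)\ge\lambda E[1-e^{-N_c/\lambda}]\ge\lambda\big(1-e^{-\kappa_c/(2\lambda)}\big)\gtrsim\kappa .$$
For $u=g^\sharp$ or $u=y-f^\sharp$, the second factor equals $E[h(Z)\mid Z'\in c]$, with $h=Kg$ or $h=K(f_0-f)$ respectively. Every cell has probability of order $1/G$. If $\mathcal C$ denotes the cell of $Z'$, it follows that
$$\|\bar m(u)\|_G^2\asymp E\big[E[h(Z)\mid\mathcal C]^2\big]=E\,h(Z)^2-E\operatorname{Var}(h(Z)\mid\mathcal C).$$
Assumption 3.5 now gives the upper bounds.

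For the lower bound, let $h=Kg$ and let $\bar h$ be its cellwise Lebesgue average. The densities of $Z$ and $Z'$ are at most $\Lambda$. The translation bound $\|h(\cdot+v)-h\|\le|v|\,\|\nabla h\|$ and the Poincaré inequality on cells give
$$E\operatorname{Var}(h(Z)\mid\mathcal C)\le2E(h(Z)-h(Z'))^2+2E(h(Z')-\bar h(Z'))^2\lesssim M^{-2}\|\nabla h\|^2.$$
By Assumption 3.6, $\|\nabla h\|\le\Lambda k^b\|g\|_{-a}$. Since $E\,h(Z)^2\gtrsim\|g\|_{-a}^2$, a large $C_0$ suffices. ∎

Say that $u$ has *parameters* $(\sigma,H)$, with $\sigma\le H$, in either of two cases:

- $|u|\le H$, and $E[u(\xi')^2\mid Z'\in c]\le\sigma^2$ for all $c$;
- $\sigma=H$, and $u(\xi')$ has sub-Gaussian norm at most $H$ given $Z'\in c$, for all $c$.

**Lemma A.5 (Linear forms).** *Let $u$ have parameters $(\sigma,H)$. For deterministic $x\in\mathbb R^G$ and $\eta>0$, each of the following holds with probability at least $1-2e^{-n\eta^2}$:*
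$$|\langle x,e(u)\rangle|\lesssim\sigma\|x\|_G\,\eta+H\|x\|_\infty\eta^2,\tag{5}$$
$$|\langle x,e(u)\rangle|\lesssim H(1+\nu)\|x\|_G\,\eta.\tag{6}$$

*Proof.* We claim that
$$\log Ee^{v\kappa e_c(u)}\le\begin{cases}C\kappa\sigma^2v^2,&|v|\le1/(CH),\\ C\lambda H^2v^2,&v\in\mathbb R.\end{cases}\tag{7}$$
Put $\mu=E[u(\xi')\mid Z'\in c]$, so that $|\mu|\lesssim\sigma$. Decompose
$$\kappa m_c(u)=\frac{\lambda}{\max(\lambda,N_c)}\sum_{Z_i'\in c}(u(\xi_i')-\mu)+\mu\min(N_c,\lambda).$$
Given $N_c$, the first summand is centered. Its log moment generating function is at most $C\lambda H^2v^2$ for all $v$, and at most $CN_c\sigma^2v^2$ for $|v|\le1/(CH)$. Averaging the second bound over $N_c$ gives $\kappa_c(e^{C\sigma^2v^2}-1)\lesssim\kappa\sigma^2v^2$.

For the second summand, let $F=\min(N_c,\lambda)$ and let $N_c'$ be an independent copy of $N_c$. Symmetrization gives
$$Ee^{v(F-EF)}\le E\cosh\big(v(N_c-N_c')\big)=e^{2\kappa_c(\cosh v-1)}.$$
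For $|v|\le1$ this is at most $e^{C\kappa v^2}$. For $|v|>1$, the bound $|F-EF|\le\lambda$ gives $e^{\lambda v^2}$. Cauchy–Schwarz combines the two summands and proves (7).

Finally, $\langle x,e(u)\rangle=n^{-1}\sum_cx_c\,\kappa e_c(u)$ has independent summands. Chernoff's bound gives (5) and (6). ∎

By (7), there is $\vartheta\asymp H\nu(1+\nu)$ with $E\exp(2e_c(u)^2/\vartheta^2)\le2$. Put $\mathcal L=\sqrt{\log(eG)}$. Split $e(u)=e_{\le}+e_{>}$ according to whether $|e_c(u)|\le\vartheta\mathcal L$. Call $e(u)$ *$\eta$-regular* if
$$\|e_{\le}\|_G\le C\big(\sigma\nu+H(1+\nu)\eta\mathcal L\big),\qquad\|e_{>}\|_G\le CH(1+\nu)\eta.$$

**Lemma A.6 (Products).** *Let $u,u'$ have parameters $(\sigma,H)$ and $(\sigma',H')$, and let $n^{-1/2}\le\eta'\le\eta$.*

*(i) The vector $e(u)$ is $\eta$-regular with probability at least $1-2e^{-n\eta^2}$.*

*(ii) With probability at least $1-4e^{-n\eta^2}$, if $e^2(u')$ is $\eta'$-regular then*
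$$|\langle e^1(u),e^2(u')\rangle|\lesssim\sigma\sigma'\nu\eta+\mathcal LHH'(1+\nu)\,\eta\,(\eta'+\nu\eta).\tag{8}$$

*Proof.* (i) The choice of threshold gives $E\exp(e_{>,c}^2/\vartheta^2)\le1+1/G$. By independence and Markov's inequality, $\sum_ce_{>,c}^2\le\vartheta^2(1+n\eta^2)$ except with probability $e^{-n\eta^2}$.

The variables $e_{\le,c}^2$ are independent and lie in $[0,\vartheta^2\mathcal L^2]$. By (7), their means are at most $C\sigma^2\nu^2$. Chernoff's bound gives
$$\sum_ce_{\le,c}^2\le CG\sigma^2\nu^2+\vartheta^2\mathcal L^2n\eta^2$$
except with probability $e^{-n\eta^2}$. Divide both bounds by $G=n\nu^2$.

(ii) Condition on fold 2. Apply (5) to the small part of $e^2(u')$, whose sup norm is at most $CH'\nu(1+\nu)\mathcal L$. Apply (6) to the large part. Adding the two bounds and using $(1+\nu)\eta'\le\eta'+\nu\eta$ gives (8). ∎

#### A.2.2 Attacked Data

Let $k_*=r_n(\delta)^{-1/s}$, and suppose for now that $k_*\ge k_0$. Then every term in (4) is at most $k_*^{-s}$.

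Fix a power of two $k\in[k_0,k_*]$. Let $M_k$ be the smallest power of two that is at least $C_0k^b$, and fix a power of two $M\le M_k$. Since $n^2\ge k^{2\beta+d}\ge k^{bq+2s}$, we have $M_k^q\le n^2$ when $k_0$ is large.

The proof uses two confidence levels:
$$\eta_1=\sqrt{k_*^d/n}+\delta_t+\delta_y+M\delta_z,\qquad\eta_2=\sqrt{k_*^d/n}+k\delta_t+\delta_y+M\delta_z.$$
The first clean term and the population terms in (4) control $\eta_1$. The remaining terms control $\nu\eta_2$, because $\nu\lesssim k^{bq/2}/\sqrt n$. This gives
$$\eta_1\lesssim k^{-s-a},\qquad\nu\eta_2\lesssim k^{-s-2a},\qquad\eta_1\le\eta_2\le k\eta_1.\tag{9}$$
Consequently,
$$\gamma:=\mathcal L\,k^{a+d/2}(1+\nu)\eta_2\lesssim k^{1+d/2-s}\sqrt{\log k},\tag{10}$$
which is small when $k_0$ is large.

Let $f_k$ be the projection of $f_0$ onto $V_k$, and put $R=y-f_k^\sharp(t)$. By Sobolev embedding, $f_k^\sharp$ is bounded and Lipschitz, uniformly in $k$. Hence $R$ has parameters $(C,C)$. Lemma A.4 gives $\|\bar m(R)\|_G\lesssim k^{-s-a}$.

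Let $\mathcal N$ be a $1/4$-net of the unit sphere of $(V_k,\|\cdot\|_{-a})$, with $|\mathcal N|\le C^{k^d}$. For $g\in\mathcal N$ we have $\|g\|\le k^a$. By Assumption 3.3, $g^\sharp$ therefore has parameters $(Ck^a,Ck^{a+d/2})$. Also $\|\bar m(g^\sharp)\|_G\lesssim1$ and $\|\bar m(g^\sharp)\|_\infty\lesssim k^{a+d/2}$.

Let $A$ be a large constant. Consider two groups of statements, for all $g,\tilde g\in\mathcal N$ and both orders of the folds. The centering $\bar m$ is always the clean expectation.

1. With $\eta=A\eta_1$: the vector $e(R)$ is $\eta$-regular, and (5) holds for $u=R$ and $x=\bar m(g^\sharp)$.
2. With $\eta=A\eta_2$ and $u=g^\sharp$: the vector $e(u)$ is $\eta$-regular; (6) holds for $x=\bar m(R)$ and $x=\bar m(\tilde g^\sharp)$; and the implication in Lemma A.6(ii) holds for $(u',\eta')=(R,A\eta_1)$ and $(\tilde g^\sharp,A\eta_2)$.

Let $F_j$ be the event that $N_1+N_2\le n$ and a statement of group $j$ fails. On clean data, its probability is at most $C^{k^d}e^{-A^2n\eta_j^2}$.

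*Transfer of $F_2$.* For the noise in (2), the attack has $\mathcal E\le n\eta_2^2$, so Proposition 3.1 applies directly.

*Transfer of $F_1$.* This event depends on the smoothed sample only through the pairs $(R(\xi_i'),Z_i')$. These pairs are unchanged if we restore the clean treatments and replace $\tilde Y_i$ by
$$Y_i^\circ=\tilde Y_i-f_k^\sharp(\tilde T_i+\zeta_i^t)+f_k^\sharp(T_i+\zeta_i^t).$$
The root mean square of $Y_i^\circ-Y_i$ is at most $\delta_y+C\delta_t$. Apply Proposition 3.1 to the outcome and instrument coordinates only, placing the fold sizes and the points $T_i+\zeta_i^t$ in $W$. This costs $\mathcal E\lesssim n\eta_1^2$.

Under the attack, for $A$ large enough, we obtain
$$P(F_j)\le e^{Cn\eta_j^2}\,C^{k^d}e^{-A^2n\eta_j^2/2}\le e^{-k_*^d},\qquad j=1,2,\tag{11}$$
where we used $n\eta_j^2\ge k_*^d\ge k^d$.

Suppose $N_1+N_2\le n$ and neither event occurs. For $g\in\mathcal N$, expand $\langle m^1(g^\sharp),m^2(R)\rangle$ into four terms:
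$$
\begin{aligned}
|\langle\bar m(g^\sharp),\bar m(R)\rangle|&\lesssim k^{-s-a},&|\langle\bar m(g^\sharp),e^2(R)\rangle|&\lesssim(1+\gamma)\eta_1,\\
|\langle e^1(g^\sharp),\bar m(R)\rangle|&\lesssim\gamma k^{-s-a},&|\langle e^1(g^\sharp),e^2(R)\rangle|&\lesssim k^a\nu\eta_2+\gamma(\eta_1+\nu\eta_2).
\end{aligned}
$$
By (9) and (10), each is at most $Ck^{-s-a}$. The same expansion gives
$$|B_{k,M}(g^\sharp,\tilde g^\sharp)-\langle\bar m(g^\sharp),\bar m(\tilde g^\sharp)\rangle|\lesssim\gamma+k^{2a}\nu\eta_2+\gamma^2\lesssim\gamma+k^{-s}.$$
Passing from the net to the sphere costs a factor of at most two. For large $k_0$ and all $g\in V_k$, we conclude that
$$|B_{k,M}(g^\sharp,R)|\lesssim k^{-s-a}\|g\|_{-a},\qquad B_{k,M}(g^\sharp,g^\sharp)\ge\|\bar m(g^\sharp)\|_G^2-c_*\|g\|_{-a}^2.\tag{12}$$

#### A.2.3 Combining the Resolutions

There are $O(\log^2k_*)$ pairs $(k,M)$ as above. Also $P(N_1+N_2>n)\le e^{-n/C}$ and $k_*^d\le n$. By (11), the bounds (12) hold for all these pairs with probability at least $1-Ce^{-k_*^d/C}$. Work on this event.

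By Lemma A.4 and (12), $M_k$ is relevant. The selected $M$ is therefore at most $M_k$, so it satisfies both (3) and (12). For $g=\hat f_k-f_k$, the first-order condition gives
$$c_*\|g\|_{-a}^2\le B_{k,M}(g^\sharp,g^\sharp)=B_{k,M}(g^\sharp,R)\lesssim k^{-s-a}\|g\|_{-a}.$$
Since $\|g\|\le k^a\|g\|_{-a}$ and $\|f_k-f_0\|\le k^{-s}$, we have $\|\hat f_k-f_0\|\lesssim k^{-s}$ for every computed $k\le k_*$.

For $C_*$ large enough, no increment with $k\le k_*$ is clipped, so these increments telescope. The remaining increments have total norm at most $Ck_*^{-s}$. Thus $\|\hat f-f_0\|\lesssim k_*^{-s}=r_n(\delta)$.

For every input, clipping guarantees
$$\|\hat f\|\lesssim1,\qquad\|\nabla\hat f\|_\infty\lesssim\sum_{k\text{ dyadic}}k^{1+d/2-s}\lesssim1.$$
The first bound covers the case $k_*<k_0$. It also shows that the failure event contributes at most $Ce^{-k_*^d/C}\lesssim r_n(\delta)$ to the expected error. The second bound gives $L_\rho(\hat f,f_0)\le\|\hat f-f_0\|+C\rho$. This proves the upper bound. ∎

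### A.3 Proof of Theorem 3.7 (Lower Bound)

#### A.3.1 A Family of IV Models

Let $\{1\}\cup\{\varphi_j\}_{j\ge1}$ be a sufficiently regular periodized Daubechies basis of $L^2(\mathbb T^d)$ (Giné and Nickl, 2016, Chapter 4). The wavelet $\varphi_j$ has dyadic frequency $k_j\asymp j^{1/d}$, with $k_1=1$. It has mean zero and is supported in a periodic cube of side $\min(1,C/k_j)$. There are on the order of $k^d$ wavelets of frequency $k$, and $\sum_{k_j=k}|\varphi_j|\lesssim k^{d/2}$. Writing $g_0=\int g$ and $g_j=\int g\varphi_j$, we have
$$\|g\|_\varrho^2\asymp g_0^2+\sum_{j\ge1}k_j^{2\varrho}g_j^2\qquad\text{for }|\varrho|\le s+a+\bar b.$$

Let $v_j$ be the orthonormal Dirichlet sine eigenfunctions of the *left half* $(0,\frac12)\times(0,1)^{q-1}$, ordered by eigenvalue and extended by zero. They are uniformly bounded, their gradients are orthogonal, and $\|\nabla v_j\|\lesssim j^{1/q}\lesssim k_j^b$.

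Fix a power of two $k\ge2$ and a set $S$ of wavelets of frequency $k$, consisting of either one or all of them. For small constants $c_1\le c_0$ and signs $\sigma\in\{\pm1\}^S$, put
$$\alpha=c_0k^{-a},\qquad\theta=c_1k^{-s}|S|^{-1/2},\qquad f_\sigma=c_0\varphi_1+\theta\sum_{j\in S}\sigma_j\varphi_j .$$
Implicit constants below may depend on $c_0$, but not on $c_1$. With a large constant $C_1$, we use two configurations:

- **(a)** $\chi(t,y)=y$, and $M$ is the smallest even integer at least $C_1k^b$.
- **(b)** $\chi(t,y)=-\varphi_1(t)/c_0$, $|S|=1$, and $M$ is the smallest even integer at least $C_1$.

Again let $G=M^q$ and $\kappa=n/G$. The function $h(z)=\prod_{l=1}^q\sin(2\pi Mz_l)$ vanishes on cell boundaries and has mean zero on each cell. Let $\varepsilon=(\varepsilon_{cj})$ be a matrix with entries in $[-1,1]$, indexed by the $G/2$ cells of the right half and by $j\in S$.

Relative to the uniform law on $\mathbb T^d\times[-\sqrt3,\sqrt3]\times\mathbb T^q$, define $P_{\sigma,\varepsilon}$ by the density
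$$p=\begin{cases}1+c_0\sum_{j\notin S}k_j^{-a}\varphi_j(t)v_j(z)+c_0^2\,y\,v_1(z),&z\text{ in the left half},\\[1mm]1+\alpha h(z)\sum_{j\in S}\varepsilon_{cj}\big(\varphi_j(t)+\sigma_j\theta\chi(t,y)\big),&z\text{ in a right cell }c.\end{cases}\tag{13}$$
Since $a>d/2$, the absolute values of all perturbation terms sum to at most $1/4$ when $c_0$ is small. Thus $p$ is a density, and $Z$ is uniform.

Give $\varepsilon$ i.i.d. uniform entries. Call it *good* if it satisfies the conclusion of Lemma A.3. Since $bq\ge d$, this has probability at least $0.99$ when $C_1$ is large.

**Lemma A.7.** *For good $\varepsilon$ and $\Lambda\ge\Lambda_0$, the law $P_{\sigma,\varepsilon}$ belongs to $\mathcal P$ and has causal function $f_\sigma$.*

*Proof.* Assumption 3.3 is immediate, and $\|f_\sigma\|_s\le1$ for small $c_0$. On the left half, both $E[Y\mid Z]$ and $Kf_\sigma$ equal $c_0^2v_1$. On a right cell, both equal $\alpha\theta h\sum_j\varepsilon_{cj}\sigma_j$ in configuration (a), and both vanish in configuration (b). This proves (1).

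On the left half, $Kg=g_0+c_0\sum_{j\notin S}k_j^{-a}g_jv_j$. On a right cell, $Kg=g_0+\alpha h\,(\varepsilon\check g)_c$. Here $\check g=(g_j)_{j\in S}$ in (a), and $\check g$ differs from that vector by at most $|g_1|$ in (b). Orthogonality and goodness give
$$\|Kg\|^2\asymp g_0^2+\sum_{j\notin S}k_j^{-2a}g_j^2+k^{-2a}|\check g|^2\asymp\|g\|_{-a}^2,$$
where the last step uses $1\notin S$. They also give
$$\|\nabla Kg\|^2\lesssim\sum_{j\notin S}k_j^{2(b-a)}g_j^2+M^2k^{-2a}|\check g|^2\lesssim\|g\|_{b-a}^2.$$
In (b), the last step uses that $M$ is a constant. ∎

#### A.3.2 Transporting One Sample into Another

Let $Q_\sigma=E_\varepsilon P_{\sigma,\varepsilon}^{\otimes n}$. Write $Q_+$ and $Q_-$ for two such mixtures whose signs differ only at the index $j$, and $d_H$ for the Hellinger distance. For $w\in\{t,y,z\}$, let $\mathcal W_w^2$ be the infimum of $E\,n^{-1}\sum_i|w_i^+-w_i^-|^2$ over couplings of $Q_+$ and $Q_-$ under which the other two variables agree exactly.

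**Lemma A.8.** *In configuration (a),*
$$d_H^2(Q_+,Q_-)\lesssim n\alpha^2\theta^2\min(1,\kappa\alpha^2).$$
*If in addition $|S|=1$, then*
$$\mathcal W_y^2+M^2\mathcal W_z^2\lesssim\alpha^2\theta^2\min(1,\kappa\alpha^2),\qquad\mathcal W_t^2\lesssim k^{-2}\kappa\alpha^4\theta^2.$$
*In configuration (b), $\mathcal W_t^2\lesssim\alpha^2\theta^2$.*

*Proof.* **Step 1: one observation at a time.** For fixed $\varepsilon$, both densities are at least $3/4$. They agree on the left half and differ by $2\alpha\theta\varepsilon_{cj}h\chi$ on a right cell. Subadditivity and convexity give $d_H^2\lesssim n\alpha^2\theta^2$.

In (a), the difference integrates to zero in $y$, and also in $z$ over each cell. In (b), it integrates to zero in $t$. Freeze the other variables, apply Lemma A.1 to each observation, and average over $\varepsilon$. This gives $\mathcal W_y^2+M^2\mathcal W_z^2\lesssim\alpha^2\theta^2$ in (a), and the claim for (b).

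**Step 2: one cell at a time, when $\kappa\alpha^2\le1$.** Work in (a). Condition on the cell labels of all observations and on all columns of $\varepsilon$ except the $j$th. These have the same law under $Q_+$ and $Q_-$. The cells are now independent, and the observations in the left half have the same law under both signs.

Consider a right cell containing $N$ observations. Let $\mu$ be the law of one observation in this cell when the $j$th summand is removed from (13). Let $p_0$ be its density relative to the uniform law, and put
$$u_\pm=\alpha h(z)\,(\varphi_j(t)\pm\theta y)/p_0 .$$
Relative to $\mu^{\otimes N}$, the observations have density
$$D_\pm=E_{\varepsilon_{cj}}\prod_{i=1}^N\big(1+\varepsilon_{cj}u_\pm(\xi_i)\big).$$

Let $I$ be the cube supporting $\varphi_j$. For small $c_0$,
$$|u_\pm|\le\bar u(t):=C\alpha\big(1+k^{d/2}1_I(t)\big)\le\tfrac12,$$
where this $C$ does not depend on $c_0$. Put $\omega=(1-\bar u^2)^{-1/2}$. Then $\bar\omega:=\int\omega\,d\mu\le1+C\alpha^2$. Pairing $\varepsilon_{cj}$ with $-\varepsilon_{cj}$ and using the arithmetic–geometric mean inequality gives
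$$D_\pm\ge\prod_i\omega(t_i)^{-1}.\tag{14}$$

All distances will be bounded by
$$\Gamma_N=\int(D_+-D_-)^2\prod_i\omega(t_i)\,d\mu^{\otimes N}.$$
Expand $D_+-D_-$ over subsets of $\{1,\dots,N\}$. The empty set cancels, and subsets of odd size vanish by symmetry of $\varepsilon_{cj}$. Since $h$ has mean zero on the cell, $\int u_\pm\,\omega\,d\mu=0$. Terms belonging to different subsets are therefore orthogonal.

In $L^2(\omega\mu)$, we have $\|u_\pm\|\le C\alpha$ and $\|u_+-u_-\|\le C\alpha\theta$. Telescoping gives $\|u_+^{\otimes m}-u_-^{\otimes m}\|\le m\theta(C\alpha)^m$. Hence
$$\Gamma_N\le\theta^2\sum_{m\ge2}\binom Nm\bar\omega^{N-m}m^2(C\alpha^2)^m.$$
For $N\sim\operatorname{Bin}(n,1/G)$,
$$E\Big[\binom Nm\bar\omega^{N-m}\Big]=\binom nmG^{-m}\Big(1+\frac{\bar\omega-1}G\Big)^{n-m}\le\frac{\kappa^m}{m!}e^{C\kappa\alpha^2}.$$
Since $\kappa\alpha^2\le1$, it follows that
$$E\,\Gamma_N\lesssim\kappa^2\alpha^4\theta^2.\tag{15}$$
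By (14), the squared Hellinger distance within the cell is at most $\Gamma_N$. Summing over cells gives $d_H^2\lesssim n\kappa\alpha^4\theta^2$.

Now let $|S|=1$, so that $p_0=1$. Each of the following operations gives the same result for $D_+$ and $D_-$.

- Integrating all $z_i$ over the cell gives $1$.
- Integrating all $y_i$ gives $E\prod_i(1+\varepsilon_{cj}\alpha h(z_i)\varphi_j(t_i))$.
- Averaging over $I$ those $t_i$ that lie in $I$ gives $E\prod_i(1\pm\varepsilon_{cj}\alpha\theta h(z_i)y_i)$. By symmetry of $\varepsilon_{cj}$, this does not depend on the sign.

In each case, freeze the coordinates that were not integrated. In the third case, also freeze the set $\{i:t_i\in I\}$. The free coordinates range over a cube of side $\ell=1/M$, $\ell=2\sqrt3$ or $\ell\le C/k$, respectively. The lower bound (14) is constant on that cube.

Lemma A.1, integrated over the frozen coordinates, gives a coupling of cost at most $\ell^2\Gamma_N$. Sum over cells, divide by $n$ and use (15). The result is $\mathcal W_w^2\lesssim\ell^2\kappa\alpha^4\theta^2$ for all three variables.

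**Step 3: treatments, when $\kappa\alpha^2>1$.** Here $\kappa>1$, and we work in (a) with $|S|=1$. Condition on the cell labels, and consider a right cell with $N$ observations.

As in Step 2, the pairs $(y_i,z_i)$ have the same joint law under both signs. Couple them identically. Given these pairs, the two posterior laws of $\varepsilon_{cj}$ are reflections of each other. Their expected divergence from the uniform prior is the mutual information between $\varepsilon_{cj}$ and the pairs. Given $\varepsilon_{cj}$, the pairs are independent with density $1\pm\varepsilon_{cj}\alpha\theta hy$, so this information is at most $N\alpha^2\theta^2$. Lemma A.2 and the triangle inequality provide coupled posterior draws $\varepsilon^\pm$ with
$$E(\varepsilon^+-\varepsilon^-)^2\lesssim N\alpha^2\theta^2 .$$

Given these draws and the pairs, the treatments are independent with densities $1+x_i^\pm\varphi_j(t)\ge1/2$, where
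$$x_i^\pm=\frac{\varepsilon^\pm\alpha h(z_i)}{1\pm\varepsilon^\pm\alpha\theta h(z_i)y_i},\qquad|x_i^+-x_i^-|\lesssim\alpha\big(|\varepsilon^+-\varepsilon^-|+\alpha\theta\big).$$
The two densities agree outside $I$ and have equal mass on $I$. Lemma A.1 couples the $i$th treatments at cost at most $Ck^{-2}(x_i^+-x_i^-)^2$. Summing over observations and cells gives
$$\mathcal W_t^2\lesssim\kappa^{-1}k^{-2}\alpha^4\theta^2\,E[N(N+1)]\lesssim k^{-2}\kappa\alpha^4\theta^2 .$$
The three steps cover all cases of the lemma. ∎

#### A.3.3 Conclusion of the Lower Bound

It suffices to treat each nonzero term $r$ of (4) separately, splitting the first population term into its $\delta_t$ and $\delta_y$ parts. Let $k$ be the smallest power of two that is at least $\max(2,r^{-1/s})$. Then $k^{-s}\gtrsim\min(1,r)$. We will show that the $L^2$ risk is at least of order $k^{-s}$. In configuration (a), note that $\kappa\lesssim nk^{-bq}$.

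*Clean terms.* Use (a), with $S$ containing all wavelets of frequency $k$. Lemma A.8 gives
$$d_H^2\lesssim c_1^2\min\big(nk^{-2s-2a-d},\ n^2k^{-2\beta-d}\big)\le c_1^2 .$$
For small $c_1$, neighboring mixtures are within $0.1$ in total variation.

Draw $\sigma$ uniformly, and estimate each $\sigma_j$ by the sign of $\int\hat f\varphi_j$. Each sign is wrong with probability at least $0.45$. With probability at least $1/4$, at least $|S|/4$ signs are therefore wrong, and then $\|\hat f-f_\sigma\|\ge c_1k^{-s}/2$. Discarding matrices that are not good removes probability at most $0.01$. By Lemma A.7, the risk is at least of order $k^{-s}$.

*Attack terms.* Take $|S|=1$. Up to a constant, Lemma A.8 gives the following bounds on $\mathcal W_w^2/c_1^2$.

| Variable | For the population term | For the interaction term |
|---|---|---|
| $y$ | $k^{-2(s+a)}$ | $nk^{-2\beta}$ |
| $t$ | $k^{-2(s+a)}$, from (b) | $nk^{-2(\beta+1)}$ |
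| $z$ | $k^{-2(s+a+b)}$ | $nk^{-2(\beta+b)}$ |

By the choice of $k$, the entry belonging to $r$ is at most $\delta_w^2$. For small $c_1$, there is thus a coupling of $Q_+$ and $Q_-$ that changes only $w$ and has expected cost at most $\delta_w^2/100$.

Under the plus sign, the adversary draws the second sample from this coupling, given the clean sample. It uses the draw if the budget permits, and otherwise leaves the data alone. Under the minus sign, it does nothing. Both are $\delta$-attacks. By Markov's inequality, the two observed laws are within $0.01$ in total variation.

Since $\|f_+-f_-\|=2\theta$, every estimator errs by at least $\theta=c_1k^{-s}$ with probability at least $0.49$ under one of the signs. Discarding matrices that are not good again removes at most $0.01$.

*Test-time term.* Fix one law from Lemma A.7 with $k=2$. Its causal function $f_0$ has a nonzero Fourier coefficient at some $m\ne0$. Put $v=\rho m/(4|m|^2)$, so that $|v|\le\rho$. For every $f$,
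$$2L_\rho(f,f_0)\ge\|f-f_0\|+\|f(\cdot+v)-f_0\|\ge\|f_0(\cdot-v)-f_0\|\gtrsim|e^{i\pi\rho/2}-1|\gtrsim\rho .$$
Since also $L_\rho\ge L_0$, taking the largest of these bounds gives $\mathfrak R_n(\delta,\rho)\gtrsim r_n(\delta)+\rho$. ∎

### A.4 Proof of Corollary 4.1

Let $\delta$ now denote the single nonzero budget. The population term is $\delta^{s/A}$ and the interaction term is $(\delta/\sqrt n)^{s/(A+D)}$, where
$$(A,D)=\begin{cases}(s+a,\ a+bq/2),&\text{for }Y,\\(s+a,\ a+1+bq/2),&\text{for }T,\\(s+a+b,\ a+bq/2),&\text{for }Z.\end{cases}$$
By Theorem 3.7, $\mathfrak R_\infty(\delta)\asymp\min(1,\delta^{s/A})$. The interaction term is the geometric mean of $\delta^{s/A}$ and $n^{-s/(2D)}$, with weights proportional to $A$ and $D$.

If $2D\le2s+2a+d$, then $n^{-s/(2D)}$ is at most the first clean term. The interaction term is then dominated by the others, and additivity holds.

If $2D>2s+2a+d$, then also $2D>D+s+a+d/2\ge\beta+d/2$. Hence $n^{-s/(2D)}$ exceeds both clean terms by a power of $n$. Choose $\delta$ so that $\delta^{s/A}=r_n(0)$. The interaction term then exceeds $\mathfrak R_n(0)+\mathfrak R_\infty(\delta)$ by a power of $n$.

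Substituting the three values of $D$ gives the stated thresholds. ∎
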